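# Scaling Exponent of List Decoders beyond Binary Inputs: A Counterexample and a Classification of Rank-One Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mondelli, Hassani and Urbanke proved that, on a binary-input symmetric channel, a finite list cannot change the MAP scaling exponent of linear codes whose minimum distance diverges. We show that this is false with four inputs. On the symmetric channel that erases exactly one of two bits, there are $\mathbb F_2$-linear codes of length $N$ and minimum distance $\Omega(\log N)$ for which a list of two never fails, while the MAP error probability tends to $1/2$. Nested families of such codes realize any finite decreasing sequence of scaling exponents larger than $1$ at list sizes $1,2,4,\dots$

We then classify the channels that erase a random, non-constant subspace of dimension at most one from an input in $\mathbb F_q^m$. A finite list can change the scaling exponent of $\mathbb F_q$-linear codes with diverging distance if and only if some hyperplane contains none of the possible erased subspaces. Finally, we consider arbitrary codes with diverging distance. A finite list cannot change their exponent on a finite channel that has distinct rows and an output reachable from every input.

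## I. Introduction

***Scaling Exponent.*** Fix a channel of capacity $C$, a family of codes and a target error probability. Roughly, the family has scaling exponent $\mu$ if, at block length $N$, the target is met at a gap to capacity of order $N^{-1/\mu}$. Optimal codes have $\mu=2$ on channels of positive dispersion [2]. For polar codes under successive cancellation on the binary erasure channel (BEC), the estimate is $\mu\approx3.627$ [3].

***List Decoding.*** A list decoder [4], [5] returns $L$ codewords and errs if the transmitted one is missing. Write $P_e(L)$ for the error probability of the MAP list decoder. Mondelli, Hassani and Urbanke [1] considered linear codes on a binary-input memoryless output-symmetric channel (BMSC) with Bhattacharyya parameter $Z\in(0,1)$. Counting ties as errors, they proved that

$$P_e(L+1)\ge \tfrac{3}{16}P_e(L)^2 \tag{1}$$

whenever $P_e(L)>p$ and $d_{\min}>\ln(p/8)/\ln Z$. They deduced that a finite list leaves the scaling exponent unchanged as soon as $d_{\min}\to\infty$. Their *Divide and Intersect* argument uses the FKG inequality [6], which applies because the outputs of a binary-input channel are ordered by their likelihood ratio.

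Work on larger alphabets addresses related but different questions. Tan and Moulin [7] study list decoding at fixed error probability for the best codes, rather than for a given family. Pernice, Sprumont and Wootters [8], building on [9], show that linear codes of large distance that are list-decodable in the worst case are reliable on a slightly less noisy $q$-ary symmetric channel. Kougang-Yombi and Hązła [10] extend this to nonlinear codes. A constant list is known to help when the distance is small, for instance after adjoining a word of weight one [8, App. B]. We know of no earlier example in which it changes the scaling exponent of codes with diverging distance.

***Erasing One Bit out of Two: a Motivating Example.*** Consider the channel with input $(x_1,x_2)\in\mathbb F_2^2$ that erases one of the two bits, chosen uniformly. It is memoryless and symmetric, and it is the four-letter noisy typewriter under Gray labeling. The input $00$ is confused with $10$ or with $01$, but never with both. Error events can therefore exclude one another, and the FKG argument breaks down. We show that its conclusion breaks down too.

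Now let the channel reveal one of $x_1$, $x_2$, $x_1+x_2$ at random. Error events can still exclude one another. Nevertheless, we show that here a finite list cannot change the scaling exponent of linear codes with diverging distance.

***Contribution of the Present Work.*** Our main result explains this difference. For channels that erase at most one dimension of their input, we give a necessary and sufficient single-letter condition for the conclusion of [1] to hold for linear codes. When the condition fails, no positive function of $P_e(1)$ bounds the list error probability from below, and the exponents at different list sizes can be prescribed.

The positive direction uses a *Scan and Hold* (SH) procedure in place of a correlation inequality. The procedure is similar to Beck's freezing of the variables of dangerous events [11]. It also gives a polynomial lower bound for arbitrary codes of large distance on finite channels with distinct rows and a common output. Among binary-output channels with at least three distinct rows, we show that a common output is also necessary.

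***Organization.*** Section II states the main results. Section III constructs the counterexample. Sections IV and V prove the two SH bounds, and Section VI treats binary-output channels. Section VII lists what remains open. Two lemmas are proved in the Appendix.

## II. Main Results for MAP List Decoding

Codewords are equiprobable, and weights and distances count channel uses. From now on, $P_e(L)$ is the smallest average error probability of any decoder with list size $L$. Counting ties as errors, as in [1], multiplies it by at most $L+1$ (Lemma 7 with $\theta=1$). The following notion is therefore the same under both conventions.

**Definition 1 (List stability).** A channel is *list-stable* for a class of codes if, for all $L$ and $p>0$, there exist $d_0$ and $\epsilon>0$ such that every code in the class with $d_{\min}\ge d_0$ and $P_e(1)\ge p$ satisfies $P_e(L)\ge\epsilon$.

Iterating (1) shows that a BMSC with $Z\in(0,1)$ is list-stable for linear codes.

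### A. Classification and Scan and Hold Bounds

**Definition 2 (Rank-one erasure channel).** Let $\mathcal H$ be a set of at least two subspaces of $\mathbb F_q^m$, each of dimension at most one. On input $x\in\mathbb F_q^m$, the channel draws $H\in\mathcal H$ independently of $x$ and outputs the coset $x+H$. The smallest probability of a member of $\mathcal H$ is denoted by $\eta>0$. A *splitting form* is a linear form on $\mathbb F_q^m$ whose kernel contains no member of $\mathcal H$.

For these channels, a *linear code* is an $\mathbb F_q$-subspace of $(\mathbb F_q^m)^N$, and rates are measured in $q$-ary symbols per channel use. If a splitting form exists, then every $H$ is a line and $C=m-1\ge1$.

**Theorem 1 (Classification - rank-one erasure channels).** A rank-one erasure channel $W$ is list-stable for linear codes if and only if it has no splitting form. More precisely:

(i) If $W$ has a splitting form, there are linear codes of length $N\to\infty$, rate $C-O(\log N/N)$ and minimum distance $\Omega(\log N)$ such that

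$$P_e(q)=0,\qquad P_e(1)\to 1-1/q .$$

(ii) If $W$ has no splitting form, then for each integer $\ell\ge1$ there is $c=c(W,\ell)$ such that every linear code and every integer $1\le K\le d_{\min}$ satisfy

$$P_e(1)\le cK^{-\gamma}+2\eta^{-Kn_K}P_e(q^\ell), \tag{2}$$

where $\gamma=3^{-m}$ and $n_K=\lceil q^\ell\eta^{-K}\rceil$.

To deduce list stability from (2), take $q^\ell\ge L$ and choose $d_0=K$ with $cK^{-\gamma}\le p/2$.

The BEC has no splitting form, because $\{0\}\in\mathcal H$. The first channel in the Introduction has the splitting form $x_1+x_2$, and the second has none. More generally, if $q=2$ and all members of $\mathcal H$ are lines, a splitting form exists exactly when the confusability graph is bipartite. For general $q$, its existence is a case of the critical problem of Crapo and Rota [12]. For example, the lines $\langle e_u-e_v\rangle$ indexed by the edges of a graph admit a splitting form exactly when the graph is $q$-colorable.

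The next bound requires neither linearity nor symmetry.

**Theorem 2 (SH bound - common output).** Let $W$ be a memoryless channel with finite alphabets, at least two inputs and pairwise distinct rows. Suppose that some output has positive probability under every input. Let $\omega$ be the smallest nonzero transition probability, and let

$$Z=\max_{a\ne b}\sum_y\sqrt{W(y|a)W(y|b)}\in(0,1).$$

Fix $L\ge2$ and $p\in(0,1)$, and set $K=\lceil \ln(8L^2/p)/\ln(1/Z)\rceil$. Then every code with $d_{\min}\ge K$ and $P_e(1)\ge p$ satisfies

$$P_e(L)\ge \frac{p^2\,\omega^{3KL}}{32L^2(L+1)} . \tag{3}$$

In particular, $W$ is list-stable for all codes.

The right-hand side of (3) is at least $(p/L)^{c_WL}$, where $c_W$ depends only on $W$. For comparison, iterating (1) raises $p$ to the power $2^{L-1}$.

### B. Scaling Exponent

We use the definition of [1], restricted to rates below capacity.

**Definition 3 (Scaling law).** A family of codes $\mathcal C(N,R)$ obeys a scaling law at list size $L$, with *scaling exponent* $\mu$ and *mother curve* $f$, if for every $z>0$ the error probability $P_e(L)$ of $\mathcal C(N,C-zN^{-1/\mu})$ tends to $f(z)$.

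The following statement is immediate from Definition 1 and the inequality $P_e(L)\le P_e(1)$.

**Corollary 1 (Scaling exponent - stable channels).** Consider linear codes on a channel as in Theorem 1(ii), or arbitrary codes on a channel as in Theorem 2. Suppose that $d_{\min}\to\infty$ and that a scaling law $(\mu,f)$ holds at list size $1$. Then, for each fixed $L$ and $z>0$, along $R=C-zN^{-1/\mu}$,

$$\limsup_{N\to\infty} P_e(L)\le f(z),\qquad \liminf_{N\to\infty} P_e(L)>0\ \text{ if } f(z)>0 .$$

This is the sense in which a finite list leaves the exponent unchanged. A splitting form allows the opposite behavior.

**Theorem 3 (Scaling exponent - splitting form).** Let $W$ be a rank-one erasure channel with a splitting form, and let $\mu_0>\mu_1>\dots>\mu_b>1$. For all large $N$ there are linear codes $\mathcal C(N,R)$, defined for $R\le C-O(\log N/N)$, with the following properties.

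1. They have dimension $\lfloor NR\rfloor$ and minimum distance $\Omega(\log N)$, and they are nested in $R$.
2. For $0\le j\le b$ and $q^j\le L<q^{j+1}$, they obey a scaling law at list size $L$ with exponent $\mu_j$ and mother curve

$$f(z)=\begin{cases}1-Lq^{-j-1},&0<z<1,\\ 0,&z\ge1.\end{cases}$$

For instance, on the channel that erases one bit out of two, a single family can have exponent $3.627$ under MAP decoding and exponent $2$ with a list of two.

## III. Proof of the Counterexample

We first fix notation for any rank-one erasure channel and any linear code. A *pattern* is an element $y\in\mathcal H^N$, and $Y$ is the random pattern. A word $w$ *fits* $y$ at position $i$ if $w_i\in y_i$. Let $V(y)$ be the space of codewords that fit $y$ everywhere, and put $\kappa=\dim V(Y)$. The codewords compatible with the output are equally likely and form a coset of $V(Y)$. Hence

$$P_e(L)=\mathbb E\big[\max\{0,\,1-Lq^{-\kappa}\}\big]. \tag{4}$$

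In the rest of this section, $\phi$ is a splitting form. Pick $H_0\in\mathcal H$ and identify $\mathbb F_q^m=H_0\oplus\ker\phi$ with $\mathbb F_q\times\mathbb F_q^{m-1}$. Every line in $\mathcal H$ is then spanned by a unique vector $(1,\lambda)$, and $H_0$ corresponds to $\lambda=0$.

### A. A Convolutional Code with Hidden Inputs

The first lemma is the usual Gilbert–Varshamov argument for column distances [13].

**Lemma 1 (Good taps).** There is $\delta=\delta(q,m)>0$ such that, for all large $\nu$, some linear forms $g_1,\dots,g_\nu$ on $\mathbb F_q^m$ have the following property. If $s_0\ne0$ and at most $\delta\nu+1$ of the vectors $s_0,\dots,s_{\nu-1}\in\mathbb F_q^m$ are nonzero, then more than $\delta\nu$ of the sums

$$\sum_{j=1}^t g_j(s_{t-j}),\qquad 1\le t\le\nu,$$

are nonzero.

*Proof.* Draw the forms independently and uniformly, and fix a sequence with $s_0\neq0$. The $t$-th sum is $g_t(s_0)$ plus a function of $g_1,\dots,g_{t-1}$, so the vector of sums is uniform on $\mathbb F_q^\nu$. For small $\delta$ and large $\nu$, there are at most $q^{\nu/4}$ admissible sequences and at most $q^{\nu/4}$ vectors of weight at most $\delta\nu$. The property therefore fails with probability at most $q^{-\nu/2}$. ∎

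Set $\nu=\lfloor \ln N/(2\ln(1/\eta))\rfloor$ and fix $b\ge0$. The encoder takes a sequence $s_t=(a_t,v_t)\in\mathbb F_q\times\mathbb F_q^{m-1}$ that vanishes unless $1\le t\le N-\nu$. The entry $a_t$ may be nonzero only at the times $1+j\nu$, $0\le j\le b$. The transmitted word is

$$x_t=(u_t,v_t),\qquad u_t=\sum_{j=1}^{\nu}g_j(s_{t-j}),\qquad 1\le t\le N. \tag{5}$$

The coordinates of the $v_t$ give $C(N-\nu)$ *ordinary* generators. The entries $a_t$, which are not transmitted, give $b+1$ *hidden* generators.

**Lemma 2 (Effect of hidden generators).** For large $N$, these generators are linearly independent and their span has minimum distance greater than $\delta\nu$. Suppose that a code is spanned by $h$ hidden generators and by a set of ordinary ones that includes all those with $t\le N/3$. Then $\kappa\le h$ always, and $\mathbb P(\kappa=h)\to1$.

*Proof.* Take a nonzero input whose first nonzero entry is at time $t_0$. If more than $\delta\nu$ of the $v_t$ are nonzero, its codeword has weight greater than $\delta\nu$. Otherwise, at most $\delta\nu+1$ of $s_{t_0},\dots,s_{t_0+\nu-1}$ are nonzero, because this window contains at most one hidden input. By Lemma 1, more than $\delta\nu$ of $u_{t_0+1},\dots,u_{t_0+\nu}$ are then nonzero. This proves the first claim.

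Let $y_t=\langle(1,\lambda_t)\rangle$. A word fits $y$ exactly when

$$v_t=u_t\lambda_t\quad\text{for all } t. \tag{6}$$

Since $u_t$ depends only on earlier inputs, (5) and (6) determine the word recursively from its hidden inputs. Thus $\kappa\le h$.

Suppose that $\lambda_t=0$ at $\nu$ consecutive times in $(1+b\nu,N/3]$. For any choice of hidden inputs, the recursion gives $s_t=0$ throughout this run, and hence $u_t=0$ and $v_t=0$ at all later times. The resulting word belongs to the code, so $\kappa=h$. As $\eta^\nu\ge N^{-1/2}$, the probability that there is no such run is at most $(1-N^{-1/2})^{\lfloor N/(4\nu)\rfloor}$, which tends to $0$. ∎

### B. Proof of Theorem 1(i) and Theorem 3

For Theorem 1(i), take one hidden generator and all the ordinary ones, and apply Lemma 2 and (4).

For Theorem 3, list the ordinary generators in order of time. Insert the hidden ones so that the $j$-th occupies place

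$$\lfloor CN-N^{1-1/\mu_j}\rfloor+1,\qquad 0\le j\le b.$$

For large $N$, these places increase with $j$ and are less than $C(N-\nu)$. For $R\le C(1-\nu/N)$, let $\mathcal C(N,R)$ be the span of the first $\lfloor NR\rfloor$ generators. Lemma 2 gives the first property.

Now let $R=C-zN^{-1/\mu_j}$ with $z>0$ fixed. For large $N$, the code includes all ordinary generators with $t\le N/3$. It includes exactly $j$ hidden generators if $z\ge1$, and exactly $j+1$ if $z<1$. Lemma 2 and (4) give the stated mother curve. ∎

## IV. Proof of the SH Bound for Rank-One Erasure Channels

Here $W$ has no splitting form, and implied constants depend only on $W$ and $\ell$. We first study codes for which a list of size $q^\ell$ never fails. The SH procedure then reduces the general case to this one.

### A. Codes of Bounded Ambiguity

A linear code, of any length and minimum distance, is *$\ell$-bounded* if $\dim V(y)\le\ell$ for every pattern $y$. Fix such a code throughout this subsection.

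A nonzero codeword is *erasable* if it fits some pattern. For a set $F$ of positions, let $V_F(y)$ be the space of codewords that fit $y$ outside $F$. Those that vanish on $F$ lie in $V(y)$, so

$$\dim V_F(y)\le\ell+m|F|. \tag{7}$$

In Lemmas 3–5, we assume that every member of $\mathcal H$ is a line.

**Lemma 3 (Conflicts).** Let $y$ be a pattern. Let $F,I_1,\dots,I_n$ be disjoint sets of positions, with $|F|\le1$ and every $I_a$ nonempty. Let $w^1,\dots,w^n$ be erasable words such that, outside $F$, the word $w^a$ fails to fit $y$ exactly on $I_a$. If the support of each $w^a$ meets at most $s$ of the sets $I_{a'}$ with $a'\ne a$, then

$$n\le(\ell+m)(2s+1).$$

*Proof.* Join $a$ and $a'$ if the support of $w^a$ meets $I_{a'}$, or vice versa. This graph has average degree at most $2s$. By Turán's theorem, it has an independent set of size at least $n/(2s+1)$. For each $a$ in this set, change $y$ on $I_a$ so that $w^a$ fits there. The corresponding words are linearly independent, and they all fit the new pattern outside $F$. Now apply (7). ∎

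**Definition 4 (Cluster).** Let $w\in V(y)$. A subset $T$ of the support of $w$ is an *$r$-cluster* of $(y,w)$ *with space $M$* if $M\subseteq\mathbb F_q^m$ is a subspace of dimension $r$ and

- $y_i\subseteq M$ for every $i\in T$;
- for all distinct $i,j\in T$, the projection of $V_{\{i,j\}}(y)$ onto position $i$ contains $M$.

Let $\sigma_r(y,w)$ be the largest size of an $r$-cluster.

The positions in the support of $w$ that carry the most frequent line form a $1$-cluster. Writing $|w|$ for the weight of $w$, we get

$$\sigma_1(y,w)\ge |w|/|\mathcal H|. \tag{8}$$

The next lemma is the only place where the absence of a splitting form is used.

**Lemma 4 (Complete clusters are small).** There is $s_0=s_0(W,\ell)\ge2$ such that every cluster whose space contains all the lines in $\mathcal H$ has fewer than $s_0$ elements.

On the other hand, a large cluster is usually accompanied by a large cluster of higher dimension.

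**Lemma 5 (Clusters grow).** Let $1\le r<m$, $s\ge s_0$ and $k,t\ge1$. The probability that some $w\in V(Y)$ satisfies

$$|w|\le k,\qquad \sigma_r(Y,w)\ge s,\qquad \sigma_{r+1}(Y,w)<t$$

is $O(kt/s^2)$.

Lemmas 4 and 5 are proved in Appendices A and B. Together they yield the estimate we need, in which $\{0\}\in\mathcal H$ is allowed again.

**Lemma 6 (Heavy words are rarely erased).** For every $K\ge1$, the probability that $V(Y)$ contains a word of weight at least $K$ is $O(K^{-\gamma})$, where $\gamma=3^{-m}$.

*Proof.* Suppose first that $\{0\}\in\mathcal H$. Let $\mathbb P'$ be the law of $Y$ conditioned on $Y_i\ne\{0\}$ for all $i$. Then

$$\mathbb P(w\in V(Y))\le(1-\eta)^{|w|}\,\mathbb P'(w\in V(Y)).$$

Since $\sum_w\mathbb P'(w\in V(Y))\le q^\ell$, the probability in question is at most $q^\ell(1-\eta)^K$.

Suppose now that all members of $\mathcal H$ are lines. For $1\le r\le m$, put $\gamma_r=3^{r-1}\gamma\le1/3$ and $t_r=k^{1-\gamma_r}$. Take $k$ larger than a suitable constant, so that $t_1\le k/(2|\mathcal H|)$ and $t_r\ge s_0$ for all $r$.

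Let $w\in V(Y)$ with $k/2<|w|\le k$. By (8) we have $\sigma_1\ge t_1$, and by Lemma 4 we have $\sigma_m<t_m$. Hence $\sigma_r\ge t_r$ and $\sigma_{r+1}<t_{r+1}$ for some $r<m$. By Lemma 5, such a word exists with probability at most

$$\sum_{r<m}O(kt_{r+1}/t_r^2)=\sum_{r<m}O(k^{-\gamma_r})=O(k^{-\gamma}).$$

Enlarging the constant covers small $k$. Summing over the powers of two $k\ge K$ completes the proof. ∎

### B. Scan and Hold: Proof of Theorem 1(ii)

Take any linear code with $d_{\min}\ge K$. We scan the positions from left to right and reveal $Y_i$ unless position $i$ has been *held*. An erasable word *survives* as long as it fits all the revealed positions.

Before each step, we *mark*, one at a time, the unmarked surviving words that have exactly $K$ unrevealed positions in their support. When a word is marked, these $K$ positions are held. We stop early if $n_K$ words have been marked.

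Let $J$ be the final set of held positions. The procedure has three properties.

1. We have $|J|\le Kn_K$, and marked words survive to the end.
2. Every surviving word has at least $K$ unrevealed positions in its support. This holds initially because $d_{\min}\ge K$. Each step lowers the count by at most one, and the count stops changing when it reaches $K$.
3. Given the record of the scan, the unrevealed $Y_i$ retain their product law, since every decision depends only on revealed values.

Call a record *bad* if some assignment of $Y_J$ forces $\kappa>\ell$. By properties 1 and 3,

$$\mathbb P(\text{bad})\le\eta^{-Kn_K}\,\mathbb P(\kappa>\ell). \tag{9}$$

A record that stops early is bad. Indeed, each marked word fits $Y$ with conditional probability at least $\eta^K$, and this event depends only on $Y_J$. By averaging, some assignment of $Y_J$ makes at least $n_K\eta^K\ge q^\ell$ nonzero words fit, which forces $\kappa>\ell$.

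Consider a record that is not bad. All positions outside $J$ have been revealed, so $V_J(Y)$ is known. By property 2, its projection onto $J$ is injective. The image is an $\ell$-bounded code whose erasable words all have weight at least $K$. By Lemma 6 and property 3, the conditional probability that $\kappa\ge1$ is $O(K^{-\gamma})$. Together with (9), this gives

$$\mathbb P(\kappa\ge1)\le O(K^{-\gamma})+\eta^{-Kn_K}\,\mathbb P(\kappa>\ell).$$

Finally, (4) implies $P_e(1)\le\mathbb P(\kappa\ge1)$ and $\mathbb P(\kappa>\ell)\le2P_e(q^\ell)$. This proves (2). ∎

## V. Proof of the SH Bound for Channels with a Common Output

In this section, $X$ is the transmitted codeword and $Y$ is the channel output. Let $\pi_1\ge\pi_2\ge\cdots$ be the posterior probabilities of the codewords, padded with zeros. Then $P_e(L)=\mathbb E\sum_{j>L}\pi_j$. For a codeword $w$ and a set $S$ of positions, define

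$$\Lambda_S(w)=\prod_{i\in S}\frac{W(Y_i|w_i)}{W(Y_i|X_i)} .$$

We write $\Lambda(w)$ when $S$ contains all positions.

**Lemma 7 (Close rivals).** Let $0<\theta\le1$, and let $B_\theta$ be the event that $\Lambda(w)\ge\theta$ for at least $L$ codewords $w\ne X$. Then

$$\mathbb P(B_\theta)\le(L+1)P_e(L)/\theta .$$

*Proof.* On $B_\theta$, the posterior probability of $X$ is at most $\pi_{L+1}/\theta$. Separating the $L$ most likely words from the others gives

$$\mathbb P(B_\theta\mid Y)\le \frac{L\pi_{L+1}}{\theta}+\sum_{j>L}\pi_j\le\frac{L+1}{\theta}\sum_{j>L}\pi_j .$$

Taking expectations proves the claim. ∎

*Proof of Theorem 2.* We may assume that $P_e(L)\le p/2$. Then $\mathbb E\sum_{j=2}^L\pi_j\ge p/2$, so $\mathbb E\pi_2\ge2\rho$, where $\rho=p/(4L)$.

For $w\ne X$, let $J_w$ consist of the last $K$ positions where $w$ and $X$ differ. Let $A$ be the event that some $w\ne X$ satisfies

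$$\Lambda(w)\ge\rho\quad\text{and}\quad\Lambda_{J_w}(w)\ge1. \tag{10}$$

Fix an output with $\pi_2\ge\rho$, and assign the roles of $X$ and $w$ to the two most likely codewords. The first inequality in (10) holds for both assignments. The two values of $\Lambda_{J_w}(w)$ are reciprocal, so the second holds for at least one. Hence

$$\mathbb P(A)\ge\mathbb E[\pi_2\mathbf 1_{\{\pi_2\ge\rho\}}]\ge\rho .$$

Condition on $X$ and scan the positions from left to right. Let $S$ be the set revealed so far. At position $i$, go through the words $w$ with $\min J_w=i$ in a fixed order. Mark $w$ and hold $J_w$ if fewer than $L$ words are marked and

$$\Lambda_S(w)\ge\rho\,\omega^{KL}. \tag{11}$$

Then reveal $Y_i$ unless $i$ is held. As before, the unrevealed outputs retain their product law given the record.

Suppose that fewer than $L$ words are marked in total and that $w$ satisfies (10). When $w$ was examined, at most $K(L-1)+K=KL$ of the positions where it differs from $X$ were unrevealed. Each contributes a factor of at most $1/\omega$ to $\Lambda(w)$. Thus (11) held, and $w$ was marked.

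When a word $w$ is marked, $J_w$ is unrevealed. The conditional probability that $\Lambda_{J_w}(w)\ge1$ is therefore at most $Z^K$, by the Bhattacharyya bound. A union bound over the marks gives

$$\mathbb P(L\text{ words are marked})\ge\mathbb P(A)-LZ^K\ge\rho/2 .$$

Given a record with $L$ marks, all held outputs equal the common output with probability at least $\omega^{KL}$. In that case, each held position contributes a factor of at least $\omega$ to every likelihood ratio. The revealed part of the ratio of a marked word does not change after its marking. So every marked word has $\Lambda(w)\ge\theta$, where $\theta=\rho\,\omega^{2KL}$.

Thus $\mathbb P(B_\theta)\ge\rho\,\omega^{KL}/2$, and Lemma 7 gives (3). ∎

## VI. Further Results for Binary-Output Channels

If nonlinear codes are allowed, three inputs and two outputs already suffice for a counterexample.

**Theorem 4 (Classification - binary output).** Let $W$ be a memoryless channel with two outputs, finitely many but at least three inputs, and pairwise distinct rows. Then $W$ is list-stable for all codes if and only if some output has positive probability under every input. Otherwise, there are codes of length $3N$ and minimum distance $\Omega(\log N)$ with $P_e(2)=0$ and $P_e(1)\to1/2$.

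*Proof.* One direction is Theorem 2. If there is no common output, then there are inputs $0$ and $1$ that produce the outputs $0$ and $1$, respectively, with certainty. A third input $*$ has $W(1|*)=\xi\in(0,1)$. Group the channel uses in threes, and form two classes of input triples,

$$\mathcal A_0=\{01{*},\ {*}01,\ 1{*}0\},\qquad \mathcal A_1=\{0{*}1,\ {*}10,\ 10{*}\}.$$

These triples produce only the six nonconstant output triples. Each such output is compatible with exactly one member of each class. Both members produce it with the same probability, namely $1-\xi$ if it has weight one and $\xi$ if it has weight two.

Label the members of $\mathcal A_u$ by pairs $(u,v)$ with $v\in\{00,01,10\}\subset\mathbb F_2^2$. Give $v=00$ to $01{*}$ and to $0{*}1$, the two triples compatible with $011$. Use the encoder (5) with $q=2$, $m=3$, the single hidden bit $a_1$ and $\nu=\lfloor\ln N/(2\ln(3/\xi))\rfloor$, restricting each $v_t$ to the three labels. The distance argument of Lemma 2 gives $d_{\min}>\delta\nu$.

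Given $a_1$ and the output, the encoder determines each $u_t$ from the past, and the $t$-th output triple then determines $v_t$. At most two codewords are therefore compatible with any output, so $P_e(2)=0$.

For $t\le N-\nu$, the output triples are independent, and each equals $011$ with probability $\xi/3$. With probability tending to $1$, a run of $\nu$ such triples occurs within the times $2,\dots,N-\nu$. On this run, the recursions started from $a_1=0$ and $a_1=1$ both give $v_t=00$, so they coincide afterwards. Both then yield codewords, and these are equally likely. Hence $P_e(1)\to1/2$. ∎

## VII. Concluding Remarks

Linearity, symmetry and diverging minimum distance do not by themselves make the MAP scaling exponent independent of the list size. For linear codes on rank-one erasure channels, a splitting form is the only obstruction. On finite channels with distinct rows and a common output, diverging distance is the only assumption needed on the code.

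Three questions remain open.

- Our counterexamples guarantee only logarithmic minimum distance. We do not know whether the condition $d_{\min}/\log N\to\infty$ restores the conclusion of [1] on every finite channel with distinct rows.
- The proofs of Lemmas 4 and 5 use the fact that each erased subspace is a line. We have no classification when larger subspaces can be erased.
- Theorem 1(ii) concerns linear codes. We do not know whether every rank-one erasure channel without a splitting form is also list-stable for nonlinear codes.

## Appendix

### A. Proof of Lemma 4

Let $T$ be a cluster of $(y,w)$ whose space $M$ contains every line in $\mathcal H$. Fix $j\in T$. For each $i\in T\setminus\{j\}$, choose a linear map $p_i:M\to V_{\{i,j\}}(y)$ with $p_i(g)_i=g$.

We have $y_i=\langle w_i\rangle$ for all $i\in T$. Each pair $i<i'$ in $T\setminus\{j\}$ therefore defines linear forms $\alpha,\beta$ on $M$ through

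$$p_{i'}(g)_i=\alpha(g)\,w_i,\qquad p_i(g)_{i'}=\beta(g)\,w_{i'} .$$

There are at most $q^{2m}$ possibilities for $(\alpha,\beta)$. If $T$ is large enough, Ramsey's theorem gives a set $T'\subseteq T\setminus\{j\}$ of size $2(\ell+m+1)$ on whose pairs $(\alpha,\beta)$ is constant.

Extend $\alpha$ and $\beta$ to $\mathbb F_q^m$. Neither is a splitting form, so there are lines $\langle g\rangle,\langle g'\rangle\in\mathcal H$ with $\alpha(g)=0$ and $\beta(g')=0$. Both lines lie in $M$.

Split $T'$ into consecutive pairs. For each pair $i<i'$, define a codeword $x$ as follows.

- If $\beta(g)=0$, let $x=p_i(g)$. Then $x_i=g$, and $x$ vanishes on the rest of $T'$.
- If $\beta(g)\ne0$, let
$$x=\alpha(g')\,p_i(g)+\beta(g)\,p_{i'}(g')-\alpha(g')\beta(g)\,w .$$
At positions of $T'$ before $i$, the first term vanishes and the other two cancel. At positions of $T'$ after $i'$, the second term vanishes and the other two cancel. Moreover, $x_i=\alpha(g')g$ and $x_{i'}=\beta(g)g'\ne0$.

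In both cases, $x$ fits $y$ outside $\{i,i',j\}$. Change $y$ to $(\langle g\rangle,\langle g'\rangle)$ on every pair, and call the result $\tilde y$. The $\ell+m+1$ words $x$ all lie in $V_{\{j\}}(\tilde y)$. Their restrictions to $T'$ are nonzero and have disjoint supports, so they are linearly independent. This contradicts (7). ∎

### B. Proof of Lemma 5

For each pattern $y$ in the event, fix a witnessing word $w(y)$ and an $r$-cluster $T(y)$ of size at least $s$, together with its space. There are $O(1)$ possible spaces. It thus suffices to bound the probability of the set $\mathcal B$ of patterns assigned a given space $M$.

If $\mathcal B$ is nonempty, Lemma 4 provides a line $H\in\mathcal H$ with $H\cap M=\{0\}$. For $y\in\mathcal B$ and a pair $\{i,j\}\subseteq T(y)$, replace $y_i$ and $y_j$ by $H$. The resulting pattern $\tilde y$ satisfies $\mathbb P(\tilde y)\ge\eta^2\mathbb P(y)$.

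For each $\tilde y$, let $\Gamma_{\tilde y}$ be the graph whose edges are the pairs $\{i,j\}$ that produce $\tilde y$ in this way. Each edge arises from at most $|\mathcal H|^2$ patterns $y$. Double counting gives

$$\frac{s(s-1)}{2}\,\mathbb P(\mathcal B)\le\eta^{-2}|\mathcal H|^2\max_{\tilde y}|E(\Gamma_{\tilde y})| . \tag{12}$$

It remains to show that each $\Gamma_{\tilde y}$ has $O(kt)$ edges. Fix $\tilde y$. For every edge $\{i,j\}$, choose one pattern $y^{ij}\in\mathcal B$ that produces it, and put $w^{ij}=w(y^{ij})$. This word is erasable, and its symbols at $i$ and $j$ are nonzero elements of $M$. Hence it fails to fit $\tilde y$ exactly at $i$ and $j$.

*Matchings.* Each $w^{ij}$ has weight at most $k$. By Lemma 3 with $F=\emptyset$, every matching has at most $(\ell+m)(2k+1)$ edges.

*Degrees.* Fix a vertex $j$ with neighborhood $\mathcal N$. For $h\in\mathcal N$, we have $\tilde y_h=H$ and $V_{\{h,j\}}(\tilde y)=V_{\{h,j\}}(y^{hj})$. By the cluster property, there is a linear map $p_h:M\to V_{\{h,j\}}(\tilde y)$ with $p_h(g)_h=g$.

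Fix $i\in\mathcal N$, write $(y,w)=(y^{ij},w^{ij})$, and let

$$S=\{h\in\mathcal N\setminus\{i\}: w_h\ne0\}.$$

Partition $S$ according to the linear map $g\mapsto(p_h(g)_i,\,p_h(g)_j)$. There are at most $q^{2m^2}$ classes.

Let $h\ne h'$ belong to the same class, and let $g\in M$. The word $p_h(g)-p_{h'}(g)$ vanishes at $i$ and $j$, and it fits $\tilde y$ outside $\{h,h'\}$. Since $y$ and $\tilde y$ differ only at $i$ and $j$, it lies in $V_{\{h,h'\}}(y)$. Its symbol at $h$ belongs to $g+H$. The same space contains $w$, whose symbol at $h$ spans $y_h=H$. The projection of $V_{\{h,h'\}}(y)$ onto position $h$ therefore contains $M+H$.

Thus every class is an $(r+1)$-cluster of $(y,w)$ with space $M+H$, and so has fewer than $t$ elements. Consequently, $|S|\le q^{2m^2}t$ for every $i\in\mathcal N$. Lemma 3, applied with $F=\{j\}$ and the singletons $\{i\}$ for $i\in\mathcal N$, gives

$$|\mathcal N|\le(\ell+m)(2q^{2m^2}t+1).$$

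The endpoints of a maximal matching cover all edges. There are $O(k)$ endpoints, each of degree $O(t)$, so $|E(\Gamma_{\tilde y})|=O(kt)$. Substituting in (12) completes the proof. ∎
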